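\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bh}{\bm{h}}
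\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}

\title{Local-to-global sparsification of the magnetic Laplacian\\ with few multi-type spanning forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch of independent determinantal multi-type spanning forests is known to sparsify the regularized magnetic Laplacian $\Delta+q\I$ of an $n$-node graph once its size is of order $\log n$. In experiments, two or three forests are often enough. We show that, on every connection graph, the obstructions to a small batch are local. If $t$ forests bound the quadratic form from below on test functions whose gradient is localized in an $\ell^1$ sense, then $t+1$ forests bound it from below on all functions. The price is a polylogarithmic factor in the bound and a constant factor in the failure probability. Up to these losses, the criterion gives the batch size needed by each individual graph to within one forest. The result holds for all finite determinantal point processes with a Hermitian kernel.

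We deduce that, with probability $0.99$, two forests give a polylogarithmic condition number on every connected unweighted graph of minimum degree $\Omega(n)$, for any $\mathrm{U}(1)$-connection and any $q=O(1)$ such that $\Delta+q\I$ is nonsingular. On an unweighted graph of polynomial growth, two uniform spanning trees give condition number $(1+\beta)\,\mathrm{polylog}(n)$ with the same probability, where $\beta$ is the number of independent cycles not generated by cycles of bounded length. The linear dependence on $\beta$ is optimal.
\end{abstract}

\section{Introduction}

Let $\mathcal{G}$ be a connected simple graph with $n\geq 3$ nodes, $m$ edges and edge weights $w_e>0$. A $\mathrm{U}(1)$-connection attaches a phase $\phi_{vv'}=\overline{\phi_{v'v}}$ to each oriented edge. Writing $\bb_e=\one_v-\phi_{vv'}\one_{v'}$ for $e=vv'$, the magnetic Laplacian is
\[
\Delta=\sum_e w_e\,\bb_e\bb_e^* .
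\]
Linear systems in $\Delta+q\I$, with $q\geq0$, arise in angular synchronization and in semi-supervised learning. To precondition them, \citet{FB22} draw independent multi-type spanning forests (MTSFs) $\F_1,\dots,\F_t$ from a determinantal point process (DPP) and form
\begin{equation}\label{eq:sparsifier}
\widetilde\Delta_t=\frac1t\sum_{i=1}^t\sum_{e\in\F_i}\frac{w_e}{p_e}\,\bb_e\bb_e^*,
\end{equation}
where $p_e=\Pr(e\in\F_1)$ is the leverage score of $e$. We write $\cond_t$ for the ratio of the extreme eigenvalues of $(\Delta+q\I)^{-1}(\widetilde\Delta_t+q\I)$.

They prove that $\cond_t$ is bounded for $t$ of order $\log n$. This amounts to $n\log n$ edges, which is also what independent edge sampling requires. Their simulations show something stronger: two or three forests already make a good preconditioner, while as many independent edges do not. For spanning trees, \citet{KS18} asked whether $O(1)$ trees give a spectral sparsifier with factor $\log n$.

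The largest eigenvalue is at most logarithmic for any $t$, so the difficulty lies with the least one. Its behaviour depends on the graph. For instance, two trees can have $\cond_2$ of order $\sqrt n$; see Remark~\ref{rem:sharp}. The question addressed here is what determines the number of forests that a \emph{given} connection graph needs.

\subsection{Outline of the paper and contributions}

Section~\ref{sec:related} discusses related work and Section~\ref{sec:dpp} collects facts on DPPs. Our guarantees are in Section~\ref{sec:guarantees}, and the main one is proved in Section~\ref{sec:proof}.

\paragraph{A criterion for every graph.}
Call a function on the nodes localized if its normalized gradient has $\ell^1$ norm at most $\mathrm{polylog}(n)$ times its largest entry, up to a remainder that is small in $\ell^2$. Theorem~\ref{thm:main} shows that a lower bound for $t$ forests on localized functions implies a lower bound for $t+1$ forests on all functions, with a polylogarithmic loss. A few exceptional localized functions are tolerated. There is no restriction on the weights or on the inconsistency of the cycles, and the extra forest cannot be dispensed with.

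\paragraph{Two forests on dense graphs and expanders.}
On an unweighted graph of minimum degree $\Omega(n)$, we obtain $\cond_2\leq(1+q)\,\mathrm{polylog}(n)$ with probability $0.99$, whatever the connection (Theorem~\ref{thm:dense}). This covers Erd\H{o}s--R\'enyi graphs with a fixed edge probability under any noise model. On unweighted expanders, the same bound holds with $1+q$ replaced by the expected number of components of one forest.

\paragraph{Two trees on meshes.}
On an unweighted graph of polynomial growth whose cycles are generated by cycles of bounded length, two uniform spanning trees give $\cond_2\leq\mathrm{polylog}(n)$ with high probability. Grids of any fixed dimension are examples. If $\beta$ further generators are needed, the bound with probability $0.99$ is multiplied by $1+\beta$ (Theorem~\ref{thm:mesh}).

\subsection{Limitations}

The powers of the logarithm are large and we have not optimized them. The results are therefore asymptotic, and they do not reach the single factor $\log n$ in the question of Kyng and Song. The criterion of Theorem~\ref{thm:main} is a property of the random forests, which has to be checked for each family of graphs. We assume exact leverage scores and exact samples from the DPP, and we do not discuss sampling algorithms.

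\subsection{Notations}

We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean norm and $\one_{\mathcal{A}}$ for the indicator vector of a set or of a single index. Vectors indexed by edges are measured with the leverage scores as weights:
\[
\|\ba\|_{p,1}=\sum_e p_e|a_e|,\qquad \|\ba\|_{p,2}^2=\sum_e p_e|a_e|^2,\qquad \langle\br,\ba\rangle_p=\sum_e p_e\overline{r_e}\,a_e .
\]
The combinatorial Laplacian is $\Lambda$, and $\lambda_2$ denotes the second smallest eigenvalue.

\section{Related work}\label{sec:related}

Sampling $O(n\log n)$ independent edges by leverage scores gives a spectral sparsifier \citep{SS11}, and $O(n)$ edges suffice if they are chosen adaptively \citep{BSS12}. Batches of random spanning trees were analysed for cuts by \citet{FHHP11}, and spectrally by \citet{KS18} and \citet{KKS22}. The last of these obtains $t=O(\log n)$, which \citet{FB22} extend to MTSFs with $n$ replaced by an intrinsic dimension. These spectral results rest on matrix Chernoff bounds, which say nothing about the least eigenvalue when $t$ is fixed and the dimension grows.

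For a bounded number of samples, \citet{GRV09} show that two trees approximate all cuts of a bounded-degree graph within a factor $O(\log n)$. By Cheeger's inequality, this gives a polylogarithmic condition number on bounded-degree expanders with the trivial connection. \citet{Mes23} proves coboundary expansion for the union of a large constant number of determinantal hypertrees. In least-squares approximation, \citet{NM23} observe that repeated DPP samples are stable much earlier than their theory predicts.

Several ingredients of our proof have antecedents. Inverse moment formulas for a DPP superposed with independent points are due to \citet{DWH19} and \citet{DLM20}, and Lemma~\ref{lem:noise} is a version with random weights. The self-consistent weights of Section~\ref{sec:global} resemble the reweighting of \citet{CLMMPS15}. Our localized vectors play the role of the compressible vectors of \citet{RV08}. Sprinkling independent edges, and controlling a perturbation by a differential inequality, are standard in percolation; see e.g.\ \citet{AG91}.

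\section{Multi-type spanning forests and determinantal point processes}\label{sec:dpp}

Assume that $M=\Delta+q\I$ is nonsingular. Let $\Psi$ be the $n\times m$ matrix with columns $\bm\psi_e=\sqrt{w_e}\,M^{-1/2}\bb_e$, and let $K=\Psi^*\Psi$. A random edge set $\F$ has law $\DPP(K)$ if $\Pr(\mathcal{A}\subseteq\F)=\det K_{\mathcal{A}\mathcal{A}}$ for all $\mathcal{A}$.

This law has the following description \citep{For93,Ken11,Ken19}. Consider the spanning subgraphs in which each component is either a tree with a marked root or has exactly one cycle. Pick one with probability proportional to
\begin{equation}\label{eq:forman}
q^{\#\text{trees}}\prod_{e\in\F}w_e\prod_{\text{cycles }c\text{ of }\F}\big(2-2\cos\vartheta(c)\big),
\end{equation}
where $\vartheta(c)$ is the holonomy angle, and forget the roots.

\subsection{Normalization}

We have $p_e=\|\bm\psi_e\|^2\in(0,1]$. Put $\bu_e=\bm\psi_e/\sqrt{p_e}$ and $Q=\I-\Psi\Psi^*\succeq0$, so that
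\begin{equation}\label{eq:isotropy}
Q+\sum_e p_e\,\bu_e\bu_e^*=\I,\qquad\|\bu_e\|=1 .
\end{equation}
For $\omega\in\mathbb{R}_+^m$ and independent $\F_1,\F_2,\ldots\sim\DPP(K)$, define
\[
A(\omega)=Q+\sum_e\omega_e\,\bu_e\bu_e^*,\qquad S_t=\sum_{i=1}^tA(\one_{\F_i}).
\]
Then $S_t=t\,M^{-1/2}(\widetilde\Delta_t+q\I)M^{-1/2}$, and $\cond_t=\lmax(S_t)/\lmin(S_t)$.

These definitions make sense for any matrix $\Psi$ with nonzero columns and $\Psi\Psi^*\preceq\I$. Theorem~\ref{thm:main} and its proof are valid in that generality. In particular, random spanning trees ($\phi\equiv1$, $q=0$) are covered by working orthogonally to the constant functions. Sylvester's identity gives the generating function
\begin{equation}\label{eq:gf}
\E\prod_{e\in\F}x_e=\det\big(\I+K(\mathrm{Diag}(\bm x)-\I)\big)=\det\Big(Q+\sum_e x_ep_e\,\bu_e\bu_e^*\Big).
\end{equation}

\subsection{Two consequences of the matrix Laplace transform}

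We use the following bound of \citet[Lemma 5.2]{KKS22}, with the constants of \citet[Lemma 2]{FB22}. It is stated there for samples of fixed size. As in the latter paper, the dilation of \citet{Lyo03} extends it to all Hermitian kernels.

\begin{lemma}\label{lem:laplace}
Let $\X$ be a DPP on $\{1,\dots,m\}$ with a Hermitian kernel, let $0\preceq Y_e\preceq\I$, let $H$ be Hermitian and let $|\theta|\leq1/37$. With $Y=\sum_{e\in\X}Y_e$,
\[
\E\Tr\exp(H+\theta Y)\leq\Tr\exp\big(H+(\theta+\tfrac{37}{2}\theta^2)\,\E Y\big).
\]
\end{lemma}

For $Z\succ0$, define
\[
V(Z)=\sum_e\frac{p_e\,\bu_e\bu_e^*}{1+\bu_e^*Z^{-1}\bu_e}.
\]
The map $V$ is increasing for the Loewner order, and $0\preceq V(Z)\preceq\I$.

\begin{lemma}\label{lem:helper}
(i) Let $Z\succ0$ be fixed, and let $\X$ be a DPP with a Hermitian kernel such that $\Pr(e\in\X)=c\,p_e$ for all $e$. For $\ell>0$, with probability at least $1-n\exp(-\ell/74)$,
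\[
c\,V(Z)\preceq2\sum_{e\in\X}\bu_e\bu_e^*+\ell Z .
\]
(ii) With probability at least $1-\delta$, we have $\lmax(S_1)\leq3+37\log(n/\delta)$.
\end{lemma}

\begin{proof}
For (i), take $Y_e=Z^{-1/2}\bu_e\bu_e^*Z^{-1/2}/(1+\bu_e^*Z^{-1}\bu_e)$, $\theta=-1/37$ and $H=\E Y/74$. Lemma~\ref{lem:laplace} gives $\E\Tr\exp((\E Y-2Y)/74)\leq n$. By Markov's inequality, $\E Y\preceq2Y+\ell\I$ with the stated probability, and we multiply on both sides by $Z^{1/2}$.

For (ii), take $Y_e=\bu_e\bu_e^*$, $\theta=1/37$ and $H=0$. Then $\E\Tr\exp(Y/37)\leq n\exp(3/74)$, and we conclude with Markov's inequality and $Q\preceq\I$.
\end{proof}

\section{Statistical guarantees of sparsification}\label{sec:guarantees}

\subsection{From localized vectors to all vectors}

For a function $\bff$ on the nodes and $\by=M^{1/2}\bff$, the numbers $\bu_e^*\by=\sqrt{w_e/p_e}\,\bb_e^*\bff$ form the normalized gradient of $\bff$.

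\begin{definition}[Local eigenvalue]\label{def:local}
For $H\succeq0$ and $L>0$, let
\[
\lambda^{(L)}(H)=\inf\Big\{\by^*H\by+\|\bz\|_{p,2}^2\ :\ \max_e|\bu_e^*\by|=1,\quad(\bu_e^*\by)_e=\ba+\bz,\quad\|\ba\|_{p,1}\leq L\Big\}.
\]
\end{definition}

A typical competitor is a function whose gradient is nearly supported on a set of edges of total leverage at most $L$. Every competitor has $\|\by\|\geq1$, so that
\begin{equation}\label{eq:converse}
\lambda^{(L)}(H)\geq\lmin(H).
\end{equation}
Our main result is a converse, at the price of one more sample.

\begin{theorem}[Local-to-global bound]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\Psi$ be any $n\times m$ matrix with nonzero columns and $\Psi\Psi^*\preceq\I$. Let $t\geq1$, $\epsilon,\delta\in(0,1]$,
\[
\ell\geq C_0\log\frac{m+n}{\epsilon\delta}\qquad\text{and}\qquad L=\ell^7 .
\]
Let $B\succeq0$ be any matrix depending only on $\F_1,\dots,\F_t$. Then
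\[
\Pr\big[\lmin(S_{t+1})\leq\epsilon\,\ell^{-19}\big]\leq2\Pr\big[\lambda^{(L)}(S_t+B)<\epsilon\big]+2\ell^5\,\E\Tr B+\delta .
\]
\end{theorem}

The matrix $B$ appears only in the analysis. It lets us repair a few local defects of the first $t$ forests.

With $B=0$, the theorem identifies the batch size needed by a given graph. Let $t_{\mathrm{glob}}(\epsilon,\delta)$ be the least $t\geq1$ such that $\Pr[\lmin(S_t)<\epsilon]\leq\delta$, and define $t_{\mathrm{loc}}(\epsilon,\delta)$ in the same way with $\lambda^{(L)}$. By Theorem~\ref{thm:main} and \eqref{eq:converse},
\[
t_{\mathrm{glob}}(\epsilon\,\ell^{-19},3\delta)-1\ \leq\ t_{\mathrm{loc}}(\epsilon,\delta)\ \leq\ t_{\mathrm{glob}}(\epsilon,\delta).
\]
The applications use the case $t=1$.

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{thm:main} with $t=1$, suppose that $\lambda^{(L)}(S_1+B)\geq\epsilon$ almost surely and that $2\ell^5\,\E\Tr B\leq\delta$. Then $\cond_2\leq\ell^{20}/\epsilon$ with probability at least $1-3\delta$.
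\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} bounds $\lmin(S_2)$ outside an event of probability $2\delta$. By Lemma~\ref{lem:helper}(ii), and taking $C_0$ large enough, $\lmax(S_2)\leq6+74\log(2n/\delta)\leq\ell$ outside an event of probability $\delta$.
\end{proof}

\subsection{Sparsification with two MTSFs on dense graphs and expanders}

\begin{theorem}\label{thm:dense}
There is an absolute constant $C$ with the following property. Let $\mathcal{G}$ be unweighted, with any $\mathrm{U}(1)$-connection and any $q\geq0$ such that $\Delta+q\I$ is nonsingular. Let $\gamma\in(0,1]$ and $\delta\in(0,1/2]$.
\begin{itemize}
\item[(i)] Suppose that all degrees are at most $D$ and that $\lambda_2(\Lambda)\geq\gamma D$. Let $c$ be the expected number of connected components of $\F_1$. With probability at least $1-\delta$,
\[
\cond_2\leq\frac{c}{\delta}\Big(\frac{\log(n/\delta)}{\gamma}\Big)^{C}.
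\]
\item[(ii)] Suppose that all degrees are at least $\gamma n$. With probability at least $1-\delta$,
\[
\cond_2\leq\frac{1+q}{\delta}\Big(\frac{\log(n/\delta)}{\gamma}\Big)^{C}.
\]
\end{itemize}
\end{theorem}

Both parts follow from one proposition.

\begin{proposition}\label{prop:few}
Let $\mathcal{G}$, $q$, $\gamma$, $\delta$ be as in the preamble of Theorem~\ref{thm:dense}. Suppose that all degrees are at most $D$ and that $\Delta$ has at most $r$ eigenvalues strictly below $\gamma D$. Let $\ell=C_1\log(n/(\gamma\delta))$ for a large absolute constant $C_1$, and let $N=\lceil108\,\ell^7/\gamma\rceil$. Let $c_N$ be the expected number of components of $\F_1$ with fewer than $N$ nodes. With probability at least $1-3\delta$,
\[
\cond_2=O\Big(\frac{(1+r+c_N)\,\ell^{46}}{\delta\gamma^5}\Big).
\]
\end{proposition}

\begin{proof}
Recall that $\|\Delta\|_\op\leq2D$. If $q>D$, then $S_2\succeq2Q\succeq\frac23\I$, and Lemma~\ref{lem:helper}(ii) concludes. Assume $q\leq D$, so that
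\begin{equation}\label{eq:plower}
p_e\geq\|\bb_e\|^2/\|M\|_\op\geq2/(3D).
\end{equation}

\emph{Choice of $B$.} Let $\Pi$ be the spectral projector of $\Delta$ on $[0,\gamma D)$. We have $\|(\I-\Pi)\bm\psi_e\|^2\leq2/(\gamma D)$ and $\sum_e\|\Pi\bm\psi_e\|^2\leq r$. Call $e$ heavy if $p_e>4/(\gamma D)$. A heavy edge has $p_e\leq2\|\Pi\bm\psi_e\|^2$, so $\F_1$ contains at most $2r$ heavy edges in expectation.

Let $\F'$ be $\F_1$ without its heavy edges, and let $\mathcal{U}$ be the set of nodes in components of $\F'$ with fewer than $N$ nodes. Such a component is a component of $\F_1$ or contains an endpoint of a deleted edge. Hence $\E|\mathcal{U}|\leq N(c_N+4r)$. For a vector $\by$, write $\bff=M^{-1/2}(\I-\Pi)\by$, and define $B$ by
\[
\by^*B\by=\kappa\Big(\|\Pi\by\|^2+D\sum_{v\in\mathcal{U}}|f(v)|^2\Big),\qquad\kappa=\frac{\delta\gamma}{10\,\ell^5N(1+r+c_N)}\leq1 .
\]
Then $\Tr B\leq\kappa(r+|\mathcal{U}|/\gamma)$, and so $2\ell^5\,\E\Tr B\leq\delta$.

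\emph{The local bound.} Let $L=\ell^7$ and $\zeta=\sqrt\gamma/(50N)$. We claim that $\lambda^{(L)}(S_1+B)\geq\kappa\zeta^2$. Suppose that a competitor $(\by,\ba,\bz)$ in Definition~\ref{def:local} has a smaller value. By \eqref{eq:isotropy},
\[
\|\by\|^2=\by^*Q\by+\sum_ep_e\,\overline{\bu_e^*\by}\,(a_e+z_e)\leq1+L+\|\by\| .
\]
Thus $\|\by\|^2\leq3L$, and $\|\bff\|^2\leq3L/(\gamma D)$.

We also have $\|\Pi\by\|\leq\zeta$, and $|\bu_e^*\by|\leq\zeta$ for $e\in\F_1$. For $e=vv'\in\F'$, it follows that
\[
\big||f(v)|-|f(v')|\big|\leq|\bb_e^*\bff|=\sqrt{p_e}\,|\bu_e^*(\I-\Pi)\by|\leq4\zeta/\sqrt{\gamma D}.
\]
Each $v\notin\mathcal{U}$ lies in a connected subgraph of $\F'$ with exactly $N$ nodes. At one of these nodes, $|f|^2\leq3L/(\gamma DN)$. Therefore
\[
|f(v)|\leq\big(\sqrt{3L/N}+4N\zeta\big)/\sqrt{\gamma D}.
\]
This also holds for $v\in\mathcal{U}$, where $|f(v)|\leq\zeta/\sqrt D$ by the choice of $B$. Using \eqref{eq:plower}, every edge now satisfies
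\[
|\bu_e^*\by|\leq\|\Pi\by\|+\frac{|\bb_e^*\bff|}{\sqrt{p_e}}\leq\zeta+\frac{3}{\sqrt\gamma}\big(\sqrt{3L/N}+4N\zeta\big)\leq\frac1{50}+\frac12+\frac{12}{50}<1 .
\]
This contradicts the normalization of $\by$ and proves the claim.

Put $\epsilon=\kappa\zeta^2$. Then $1/\epsilon=O((1+r+c_N)\ell^{26}/(\delta\gamma^5))$. We may assume $r\leq n$, and $c_N\leq n$, so the condition on $\ell$ in Theorem~\ref{thm:main} holds for $C_1$ large. Corollary~\ref{cor:two} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We apply Proposition~\ref{prop:few} with $\delta/3$.

(i) It suffices to show that $\lambda_2(\Delta)\geq\lambda_2(\Lambda)/9$, since we can then take $r=1$ with $\gamma/9$ in place of $\gamma$. For a unit vector $\bff$, let $|\bff|$ be the vector of the moduli of its entries. Then
\[
\bff^*\Delta\bff\geq|\bff|^*\Lambda|\bff|\geq\lambda_2(\Lambda)\Big(1-\frac1n\Big(\sum_v|f(v)|\Big)^2\Big).
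\]
Take $\bff$ uniform on the unit sphere of a two-dimensional complex subspace with projector $P$. Then $|f(v)|^2$ is uniform on $[0,P_{vv}]$, and $\E\sum_v|f(v)|=\frac23\sum_v\sqrt{P_{vv}}\leq\frac23\sqrt{2n}$. Every such subspace thus contains a unit vector with $\bff^*\Delta\bff\geq\lambda_2(\Lambda)/9$, as required.

(ii) Write $\Delta$ as the degree matrix minus a matrix of squared Frobenius norm at most $n^2$. The latter has at most $4/\gamma^2$ eigenvalues above $\gamma n/2$. We may therefore take $D=n$ and $r=4/\gamma^2$, with $\gamma/2$ in place of $\gamma$. It remains to bound $c_N$. The expected number of trees in $\F_1$ is
\[
n-\E|\F_1|=q\Tr M^{-1}\leq r+2q/\gamma .
\]

We claim that the expected number of components that have a cycle and fewer than $N$ nodes is at most $4N/\gamma$. This is clear if $N>\gamma n/2$. Otherwise, at least $\gamma n|\mathcal{C}|/2$ edges of $\mathcal{G}$ leave such a component $\mathcal{C}$. Delete one edge $e$ of its cycle and add any of these outgoing edges $g$. The result is a rooted MTSF $\F''$ in which $\mathcal{C}$ is the pendant subtree $\mathcal{C}_g$ attached by $g$. By \eqref{eq:forman}, the original rooted MTSF is at most four times as likely as $\F''$. It can be recovered from $(\F'',g,e)$, and there are at most $|\mathcal{C}_g|^2/2$ choices for $e$.

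Averaging over the choice of $g$, the expectation to be bounded is at most
\[
4\,\E\sum_{g:\,|\mathcal{C}_g|<N}\frac{|\mathcal{C}_g|^2/2}{\gamma n|\mathcal{C}_g|/2}=\frac{4}{\gamma n}\,\E\sum_{g:\,|\mathcal{C}_g|<N}|\mathcal{C}_g|\leq\frac{4N}{\gamma}.
\]
The last step holds because the pendant subtrees containing a given node are nested. Hence $c_N\leq r+(2q+4N)/\gamma$.
\end{proof}

\subsection{Sparsification with two spanning trees on meshes}

We say that $\mathcal{G}$ has growth exponent $d$ if, for every node $v$ and every integer $R\geq2$, at most $R^d$ edges have an endpoint within distance $R$ of $v$.

\begin{theorem}\label{thm:mesh}
Let $\mathcal{G}$ be unweighted with growth exponent $d$, and let $\rho\geq3$ be an integer. Let $\beta$ be the codimension, in the real cycle space, of the span of the cycles of length at most $\rho$. Take $\phi\equiv1$ and $q=0$, so that $\F_1$ and $\F_2$ are uniform spanning trees. For $\delta\in(0,1/2]$, with probability at least $1-\delta$,
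\[
\cond_2\leq(1+\beta/\delta)\big(\rho\log(n/\delta)\big)^{C_d},
\]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
We may assume $\rho\leq n$. Degrees are at most $2^d$, so the effective resistances satisfy $2^{-d}\leq p_e\leq1$. Let $\ell$ be a large multiple of $\log(n/\delta)$, depending on $d$, and put
\[
L=\ell^7,\quad k=\lceil2^{d+2}L\rceil,\quad R=\rho(k+1),\quad\zeta=\tfrac14(2R)^{-d/2},\quad\kappa=(1+2\ell^5\beta k/\delta)^{-1}.
\]

\emph{Choice of $B$.} Call an antisymmetric function on oriented edges closed if it sums to zero along every cycle of length at most $\rho$. Closed functions form a space of dimension $n-1+\beta$. This space contains all gradients, which take arbitrary values on the tree $\F_1$. So the closed functions vanishing on $\F_1$ form a space of dimension $\beta$.

Consider the elements of the latter space that are supported on at most $k$ edges, and let $\mathcal{E}_0$ be the union of their supports. Extracting a basis of their span shows that $|\mathcal{E}_0|\leq\beta k$. Set $B=\kappa\sum_{e\in\mathcal{E}_0}\bu_e\bu_e^*$. Then $2\ell^5\Tr B\leq\delta$.

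\emph{The local bound.} We claim that $\lambda^{(L)}(S_1+B)\geq\kappa\zeta^2$. Suppose that $(\by,\ba,\bz)$ has a smaller value, and choose $e$ with $|\bu_e^*\by|=1$. We will show that $e\in\mathcal{E}_0$. This gives $\by^*B\by\geq\kappa$, a contradiction.

Write $\by=\Lambda^{1/2}\bff$ and $\bh=\operatorname{Re}(\bff/\bb_e^*\bff)$. Then $\bb_e^*\bh=1$, and for every edge $g$,
\[
|\bb_g^*\bh|\leq2^{d/2}\sqrt{p_g}\,|\bu_g^*\by| .
\]
Let $\mathcal{N}$ be the set of edges with an endpoint within distance $R$ of a fixed endpoint of $e$. Since $|\mathcal{N}|\leq R^d$, the Cauchy--Schwarz inequality gives
\[
\sum_{g\in\mathcal{N}}|\bb_g^*\bh|\leq2^d\|\ba\|_{p,1}+(2R)^{d/2}\|\bz\|_{p,2}\leq2^dL+\tfrac14,\qquad\sum_{g\in\mathcal{N}\cap\F_1}|\bb_g^*\bh|\leq(2R)^{d/2}\zeta=\tfrac14 .
\]
Pick $s$ uniformly between the values of $\bh$ at the endpoints of $e$. The cut around $\{\bh>s\}$ contains $e$, and it contains $g$ with probability at most $|\bb_g^*\bh|$. By Markov's inequality, there is an $s$ for which this cut has at most $k$ edges in $\mathcal{N}$, none of them in $\F_1$.

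Link two edges of this cut if they lie on a common cycle of length at most $\rho$, and let $\Gamma$ be the connected component of $e$ for these links. Edges reached from $e$ in at most $k$ links belong to $\mathcal{N}$. Hence $|\Gamma|\leq k$, $\Gamma\subseteq\mathcal{N}$ and $\Gamma\cap\F_1=\emptyset$. If a cycle of length at most $\rho$ meets $\Gamma$, then all of its cut edges are in $\Gamma$. The restriction to $\Gamma$ of the gradient of $\one_{\{\bh>s\}}$ is therefore closed. Thus $e\in\mathcal{E}_0$, which proves the claim.

Finally, $\epsilon=\kappa\zeta^2$ satisfies $1/\epsilon\leq(1+\beta/\delta)(\rho\ell)^{O_d(1)}$. As $\beta\leq n^2$, our choice of $\ell$ meets the condition of Theorem~\ref{thm:main}. Apply Corollary~\ref{cor:two}, and replace $\delta$ by $\delta/3$.
\end{proof}

\begin{remark}[The factor $\beta$ is needed]\label{rem:sharp}
Join $\beta\geq4$ disjoint cycles of length $\beta$ in a chain, using bridges, and take $\rho=3$. The growth exponent is bounded and $n=\beta^2$. A uniform spanning tree omits one uniform edge from each cycle, independently. With probability $1-(1-1/\beta)^\beta>1/2$, two trees omit the same edge of some cycle. Take a function that increases linearly along the rest of this cycle and has zero gradient off the cycle. Its energy is $\beta(\beta-1)$ for $\Delta$ and $\beta$ for $\widetilde\Delta_2$. A step across a bridge has the same energy for both. Hence $\cond_2\geq\beta-1$.
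\end{remark}

\begin{remark}[The extra forest is needed]
On the square grid with $\rho=4$, we have $\beta=0$. The proof above gives $\lambda^{(L)}(S_1)\geq1/\mathrm{polylog}(n)$ for every spanning tree. However, some edge of the tree splits it into two parts of size $\Omega(n)$, and $\Omega(\sqrt n)$ grid edges join these parts. Thus $\lmin(S_1)=O(n^{-1/2})$.
\end{remark}

\section{Proof of the local-to-global bound}\label{sec:proof}

\subsection{Proof outline}

We give the edges of the last forest random weights in $[0,1]$ and superpose independent noise of small intensity $\alpha$. The resulting weights have a determinantal density, which yields an insertion inequality and a bound on inverse moments (Section~\ref{sec:noise}).

In Section~\ref{sec:removal}, we show that noise of inverse polylogarithmic intensity can be removed at little cost to the least eigenvalue. Small jumps of the noise are dominated by the first forest, while large jumps are outnumbered by edges of the last forest carrying the same weight.

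It is then enough to prove the theorem in the presence of noise, which we do in Section~\ref{sec:global}. By duality, the local hypothesis represents each $\bu_e$ using the first $t$ forests and a flow with small entries. The inverse moment bound shows that such a flow puts little mass on poorly covered edges, and this gives a self-bounding inequality for the resolvent.

\subsection{Superposing independent noise}\label{sec:noise}

Let $(N_e^\alpha)_{\alpha\geq0}$, for $1\leq e\leq m$, be independent driftless subordinators with L\'evy measure $p_e\,\rmd s/s$ on $(0,1]$. That is, $N^\alpha_e$ is the sum of the points of a Poisson process on $(0,1]$ with intensity $\alpha p_e\,\rmd s/s$. We have $\E N_e^\alpha=\alpha p_e$. The Mecke formula \citep[Theorem 4.1]{LP17} gives, for measurable $h\geq0$,
\begin{equation}\label{eq:mecke}
\E\big[N_e^\alpha\,h(N^\alpha)\big]=\alpha p_e\,\E\int_0^1h(N^\alpha+s\one_e)\,\rmd s .
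\end{equation}
Let the $\xi_e$ be uniform on $[0,1]$. All these variables are independent of each other and of the forests. Define
\[
\omega^\alpha_e=\xi_e\,\one_{\F_{t+1}}(e)+N_e^\alpha .
\]

\begin{lemma}\label{lem:noise}
Let $\alpha\in(0,1]$ and $\omega=\omega^\alpha$. Then $A(\omega)\succ0$ almost surely. For measurable $h\geq0$ and fixed $B\succeq0$,
\begin{align}
\E[\omega_e\,h(\omega)]&\geq\alpha p_e\,\E\int_0^1\big(1+s\,\bu_e^*A(\omega)^{-1}\bu_e\big)\,h(\omega+s\one_e)\,\rmd s,\label{eq:insertion}\\
\E\det\big(\I+A(\omega)^{-1}B\big)&\leq\exp(\Tr B/\alpha),\label{eq:det}\\
\E\Tr\big(A(\omega)^{-1}B\big)&\leq\Tr B/\alpha .\label{eq:trace}
\end{align}
\end{lemma}

\begin{proof}
For $x\in\mathbb{R}_+^m$, put
\[
A_\alpha(x)=\alpha Q+\sum_ex_e\,\bu_e\bu_e^*\preceq A(x),\qquad J(x)=\alpha^{-n}\det A_\alpha(x).
\]
By \eqref{eq:gf}, $J(x)=\E\prod_{e\in\F_{t+1}}x_e/(\alpha p_e)$. Applying \eqref{eq:mecke} once for each factor gives
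\[
\E[J(N^\alpha)\,h(N^\alpha)]=\E\,h(\omega).
\]
So $\omega$ has density $J$ with respect to the law of $N^\alpha$. In particular, $J(\omega)>0$ almost surely, and hence $A(\omega)\succ0$.

Whenever $J(x)>0$, we have $J(x+s\one_e)=J(x)(1+s\,\bu_e^*A_\alpha(x)^{-1}\bu_e)$. Apply \eqref{eq:mecke} to $Jh$, discard the event $J(N^\alpha)=0$ on the right-hand side, and use $A_\alpha^{-1}\succeq A^{-1}$. This proves \eqref{eq:insertion}.

Next, $\det(A_\alpha(x)+B)$ is nonnegative and affine in each $x_e$. The $N_e^\alpha$ are independent, and $\E A_\alpha(N^\alpha)=\alpha\I$. Hence
\[
\E\det\big(\I+A_\alpha(\omega)^{-1}B\big)\leq\alpha^{-n}\,\E\det\big(A_\alpha(N^\alpha)+B\big)=\det(\I+B/\alpha),
\]
which implies \eqref{eq:det}. For \eqref{eq:trace}, apply \eqref{eq:det} to $sB$, use $\det(\I+sA^{-1}B)\geq1+s\Tr(A^{-1}B)$, and let $s\to0$.
\end{proof}

\subsection{Removing the noise}\label{sec:removal}

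\begin{proposition}\label{prop:removal}
Let $t\geq1$, $\eta>0$, $\nu>0$ and $\ell\geq\max\{2,\,1+\log(1+1/\eta)\}$. Define
\[
\varphi(\alpha)=\E\Big(1+\frac{\lmin(S_t+A(\omega^\alpha))}{\eta}\Big)^{-\nu},\qquad\tau=\frac n\eta\exp(-\ell/74).
\]
Then, for $0<\alpha\leq1/\ell$,
\[
\varphi(0)\leq\exp\big(4\nu\ell^{3/2}\sqrt\alpha\big)\,\big(\varphi(\alpha)+\tau\big).
\]
\end{proposition}

\begin{proof}
\emph{The derivative of $\varphi$.} Given $S_t$, write $\lambda(\omega)=\lmin(S_t+A(\omega))$, and choose measurably a corresponding unit eigenvector $\by(\omega)$. Put
\[
F(\omega)=\Big(1+\frac{\lambda(\omega)}{\eta}\Big)^{-\nu},\qquad G_e(\omega)=\nu F(\omega)\,\frac{|\bu_e^*\by(\omega)|^2}{\eta+\lambda(\omega)}\leq\frac\nu\eta .
\]
We have $\lambda(\omega')\leq\lambda(\omega)+\sum_e(\omega'_e-\omega_e)|\bu_e^*\by(\omega)|^2$, and $F$ is a convex decreasing function of $\lambda$. So $F$ is convex and Lipschitz on $\mathbb{R}_+^m$, with subgradient $(-G_e)_e$. In particular, $s\mapsto G_e(\omega+s\one_e)$ is nonincreasing, and
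\[
F(\omega)-F(\omega+s\one_e)=\int_0^sG_e(\omega+s'\one_e)\,\rmd s' .
\]
Moreover, $\sum_e\omega_e|\bu_e^*\by(\omega)|^2\leq\lambda(\omega)$, so that
\begin{equation}\label{eq:homog}
\sum_e\omega_eG_e(\omega)\leq\nu F(\omega).
\end{equation}
By the compensation formula for the jumps of $N^\alpha$, the function $\varphi$ is Lipschitz. For almost every $\alpha$, with $\omega=\omega^\alpha$,
\begin{equation}\label{eq:derivative}
-\varphi'(\alpha)=\sum_ep_e\,\E\int_0^1\big(F(\omega)-F(\omega+s\one_e)\big)\frac{\rmd s}{s}=\sum_ep_e\,\E\int_0^1G_e(\omega+s\one_e)\log\frac1s\,\rmd s .
\end{equation}
Let $Z=A(\omega)+\eta\I$ and $g_e=\bu_e^*Z^{-1}\bu_e\leq1/\eta$. We split the last integral at
\[
s_e=\min\Big\{1,\ \frac{1}{\sqrt{\alpha\ell}\,(1+g_e)}\Big\}.
\]
Since $\alpha\ell\leq1$, we have $1+\log(1/s_e)\leq\ell$.

\emph{Small jumps.} By the monotonicity of $G_e$,
\[
\int_0^{s_e}G_e(\omega+s\one_e)\log\frac1s\,\rmd s\leq\ell s_e\,G_e(\omega)\leq\sqrt{\frac\ell\alpha}\,\frac{G_e(\omega)}{1+g_e}.
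\]
Summing against $p_e$ produces the quantity
\begin{equation}\label{eq:forward}
\sum_e\frac{p_e\,G_e(\omega)}{1+g_e}=\nu F(\omega)\,\frac{\by(\omega)^*V(Z)\,\by(\omega)}{\eta+\lambda(\omega)} .
\end{equation}
The forest $\F_1$ is independent of $\omega$. By Lemma~\ref{lem:helper}(i), we have $V(Z)\preceq\ell(S_t+Z)$ outside an event of probability $n\exp(-\ell/74)$. When this inequality holds, \eqref{eq:forward} is at most $\nu\ell F(\omega)$. In all cases it is at most $\nu/\eta$. The range $s<s_e$ thus contributes to \eqref{eq:derivative} at most
\[
\nu\sqrt{\ell/\alpha}\,\big(\ell\varphi(\alpha)+\tau\big).
\]

\emph{Large jumps.} For $s_e<s\leq1$, we have $\log(1/s)\leq\ell$ and $1+sg_e\geq s(1+g_e)\geq1/\sqrt{\alpha\ell}$. This range therefore contributes at most
\[
\ell\sqrt{\alpha\ell}\,\sum_ep_e\,\E\int_0^1(1+sg_e)\,G_e(\omega+s\one_e)\,\rmd s\leq\frac{\ell^{3/2}}{\sqrt\alpha}\,\E\sum_e\omega_eG_e(\omega)\leq\frac{\nu\ell^{3/2}}{\sqrt\alpha}\,\varphi(\alpha).
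\]
The first inequality is \eqref{eq:insertion}, applied conditionally on $S_t$, together with $g_e\leq\bu_e^*A(\omega)^{-1}\bu_e$. The second is \eqref{eq:homog}.

Adding the two contributions, $-\varphi'\leq2\nu\ell^{3/2}\alpha^{-1/2}(\varphi+\tau)$ almost everywhere on $(0,1/\ell]$. Integrating the derivative of $\log(\varphi+\tau)$ proves the proposition.
\end{proof}

\subsection{The local-to-global bound in the presence of noise}\label{sec:global}

We first put the local hypothesis in dual form.

\begin{lemma}\label{lem:dual}
Let $H\succeq0$ and $\lambda^{(L)}(H)\geq\epsilon>0$. For each $e$, there exist $\bh\in\mathbb{C}^n$ and $\br\in\mathbb{C}^m$ such that
\[
\bu_e=H^{1/2}\bh+\sum_jp_jr_j\bu_j,\qquad\|\bh\|^2+\|\br\|_{p,2}^2\leq\frac1\epsilon,\qquad\max_j|r_j|\leq\frac1L .
\]
\end{lemma}

\begin{proof}
For arbitrary $\by$ and $\ba$, put $\bz=(\bu_j^*\by)_j-\ba$. Rescaling by $\max_j|\bu_j^*\by|$ in Definition~\ref{def:local} shows that
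\[
|\bu_e^*\by|\leq L^{-1}\|\ba\|_{p,1}+\epsilon^{-1/2}\big(\|H^{1/2}\by\|^2+\|\bz\|_{p,2}^2\big)^{1/2}.
\]
The right-hand side is a norm of the triple $(\ba,H^{1/2}\by,\bz)$, which depends linearly on $(\by,\ba)$. By the Hahn--Banach theorem, there are $\br'$, $\bh$ and $\br$ with $\max_j|r'_j|\leq1/L$ and $\|\bh\|^2+\|\br\|_{p,2}^2\leq1/\epsilon$ such that
\[
\bu_e^*\by=\langle\br',\ba\rangle_p+\bh^*H^{1/2}\by+\langle\br,\bz\rangle_p\qquad\text{for all }\by,\ba .
\]
Taking $\by=0$ gives $\br'=\br$. Taking $\ba=0$ then gives the representation.
\end{proof}

\begin{proposition}\label{prop:global}
Let $\alpha,\epsilon\in(0,1]$, $\ell\geq2$ and $L^2\geq32\ell^3/\alpha^2$. Let $H\succeq0$ be fixed, with $\lambda^{(L)}(H)\geq\epsilon$. With probability at least $1-m\exp(1-\ell)-n\exp(-\ell/74)$,
\[
H+A(\omega^{2\alpha})\succeq\frac{\alpha^3\epsilon}{128\,\ell^3}\,\I .
\]
\end{proposition}

\begin{proof}
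Put $\sigma=\alpha/(4\ell)$. Since $V$ is increasing, continuous and bounded, iteration from $H+A(\omega^\alpha)$ converges to a solution of
\begin{equation}\label{eq:fixed}
Z=H+A(\omega^\alpha)+\sigma V(Z).
\end{equation}
This solution is a function of $\omega^\alpha$. Let $R=Z^{-1}$ and $g_e=\bu_e^*R\,\bu_e$. The proof has three steps.

\emph{Step 1: the second half of the noise realizes $Z$.} The increment $N'=\omega^{2\alpha}-\omega^\alpha$ is independent of $Z$. Its coordinates are independent, and $N'_e$ includes a jump in $(1/2,1]$ with probability $1-2^{-\alpha p_e}\geq\alpha p_e/2$. After thinning, we obtain a set $\X$, independent of $Z$, which contains each $e$ independently with probability $\alpha p_e/2$ and satisfies $N'\geq\frac12\one_\X$.

This set is a DPP with a diagonal kernel. Apply Lemma~\ref{lem:helper}(i) with $c=\alpha/2$, and divide by $2\ell$. With probability at least $1-n\exp(-\ell/74)$,
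\[
\sigma V(Z)\preceq\frac1\ell\sum_{e\in\X}\bu_e\bu_e^*+\frac Z2\preceq\sum_eN'_e\,\bu_e\bu_e^*+\frac Z2 .
\]
By \eqref{eq:fixed}, this gives
\begin{equation}\label{eq:realized}
H+A(\omega^{2\alpha})\succeq Z/2 .
\end{equation}

\emph{Step 2: deterministic bounds on $R$.} Since $Z\succeq Q+\sigma V(Z)$, identity \eqref{eq:isotropy} implies
\begin{equation}\label{eq:maxedge}
\|R\|_\op\leq\frac{1+\max_eg_e}{\sigma}.
\end{equation}
Fix $e$, take $\bh$ and $\br$ from Lemma~\ref{lem:dual}, and set $W_e=\sum_jp_j|r_j|^2\,\bu_j\bu_j^*$. This matrix is deterministic, with
\[
\Tr W_e\leq1/\epsilon,\qquad\|W_e\|_\op\leq L^{-2}.
\]
Let $\by=R\bu_e$, so that $g_e=\bu_e^*\by=\by^*Z\by$. Inserting the representation of $\bu_e$ and using the Cauchy--Schwarz inequality,
\[
g_e^2\leq\Big(\|\bh\|^2+\frac1\sigma\sum_jp_j|r_j|^2(1+g_j)\Big)\;\by^*\big(H+\sigma V(Z)\big)\by .
\]
The last factor is at most $g_e$. As $\sigma\leq1$, we obtain
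\begin{equation}\label{eq:edge}
g_e\leq\frac1\sigma\Big(\frac1\epsilon+\Tr(RW_e)\Big).
\end{equation}

\emph{Step 3: a tail bound for $\Tr(RW_e)$.} We have $R\preceq A(\omega^\alpha)^{-1}$, so \eqref{eq:det} gives $\E\det(\I+\alpha\epsilon RW_e)\leq\exp(1)$. With probability at least $1-m\exp(1-\ell)$, it follows that
\[
\log\det(\I+\alpha\epsilon RW_e)\leq\ell\qquad\text{for all }e .
\]
The eigenvalues $x$ of $\alpha\epsilon RW_e$ lie in $[0,\alpha\epsilon\|R\|_\op/L^2]$, and they satisfy $x\leq(1+x)\log(1+x)$. Summing over them,
\begin{equation}\label{eq:bernstein}
\Tr(RW_e)\leq\frac{\ell}{\alpha\epsilon}+\frac{\ell}{L^2}\|R\|_\op .
\end{equation}

We now combine \eqref{eq:maxedge}, \eqref{eq:edge} and \eqref{eq:bernstein}. Since $L^2\geq2\ell/\sigma^2$,
\[
\|R\|_\op\leq\frac1{\sigma^2}\Big(\sigma+\frac1\epsilon+\frac\ell{\alpha\epsilon}+\frac\ell{L^2}\|R\|_\op\Big)\leq\frac{2\ell}{\sigma^2\alpha\epsilon}+\frac12\|R\|_\op .
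\]
Hence $\|R\|_\op\leq64\ell^3/(\alpha^3\epsilon)$, and \eqref{eq:realized} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
\alpha=\ell^{-5},\qquad\nu=\frac{\ell}{1000},\qquad\eta=\frac{\epsilon}{256\,\ell^{18}} .
\]
For $C_0$ large, Proposition~\ref{prop:global} applies with $L=\ell^7$, and Proposition~\ref{prop:removal} applies at intensity $2\alpha$.

Condition on $\F_1,\dots,\F_t$, and suppose that $\lambda^{(L)}(S_t+B)\geq\epsilon$. Outside its exceptional event, Proposition~\ref{prop:global} gives $S_t+B+A(\omega^{2\alpha})\succeq2\eta\I$. By \eqref{eq:trace} and Markov's inequality, $B\preceq A(\omega^\alpha)$ except with probability $\ell^5\Tr B$. When both inequalities hold, $S_t+A(\omega^{2\alpha})\succeq\eta\I$. Therefore
\[
\varphi(2\alpha)\leq\Pr\big[\lambda^{(L)}(S_t+B)<\epsilon\big]+\ell^5\,\E\Tr B+m\exp(1-\ell)+n\exp(-\ell/74)+2^{-\nu}.
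\]

Since $\xi_e\leq1$, we have $S_t+A(\omega^0)\preceq S_{t+1}$. On the event $\lmin(S_{t+1})\leq\epsilon\,\ell^{-19}=256\,\eta/\ell$, the random variable defining $\varphi(0)$ is at least $\exp(-0.256)$. Proposition~\ref{prop:removal} thus yields
\[
\Pr\big[\lmin(S_{t+1})\leq\epsilon\,\ell^{-19}\big]\leq\exp\Big(0.256+\frac{4\sqrt2}{1000}\Big)\big(\varphi(2\alpha)+\tau\big)\leq2\big(\varphi(2\alpha)+\tau\big).
\]
For $C_0$ large, each of $m\exp(1-\ell)$, $n\exp(-\ell/74)$, $2^{-\nu}$ and $\tau$ is at most $\delta/8$. This proves the theorem.\qed

\section{Discussion}

Up to one sample and polylogarithmic factors, a batch of determinantal samples can fail to sparsify only on localized vectors. On dense connection graphs with bounded $q$, and on meshes with bounded $\beta$, a single forest has few localized defects, so two forests suffice. These sparsifiers have at most $2n$ edges. In contrast, $O(n)$ independent leverage score samples leave isolated nodes, and for $q=0$ their condition number is infinite.

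Three questions remain open.
\begin{itemize}
\item What is the correct power of the logarithm in Theorems~\ref{thm:dense} and~\ref{thm:mesh}?
\item Can the $\ell^1$ constraint in Definition~\ref{def:local} be replaced by a bound on the total leverage of the support of $\ba$?
\item Theorem~\ref{thm:main} also applies to determinantal hypertrees and to the finite versions of the designs of \citet{NM23}. What are the local eigenvalues in these models?
\end{itemize}

\end{document}
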